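# About the Lusin Property of Quasiconvex Functions on $\mathbb R^n$ and the Curvature of Their Level Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, on any set of finite measure, a real-valued quasiconvex function on $\mathbb R^n$ coincides, outside a subset of arbitrarily small measure, with a quasiconvex function of class $C^1$ whose level surfaces have uniformly bounded curvature. No continuity is assumed. We deduce an Alexandrov theorem: at almost every point near which the function is not constant, the level surface through that point is twice differentiable there. Both results cover the set where the gradient vanishes, on which one cannot argue level by level.

**Key Words.** Quasiconvex functions, Lusin property, continuous differentiability, Alexandrov's theorem, nested convex sets.

## 1. Introduction

Let $f$ be a function from $\mathbb R^n$ to $\mathbb R$, $n\ge2$, and put
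$$S_t=\{x\mid f(x)\le t\},\qquad S_t^-=\{x\mid f(x)<t\}.$$
The function is quasiconvex when these sets are convex. Its *level surfaces* are the boundaries of the sets $S_t$. Given $r>0$, we call $f$ *$r$-round* if every nonempty $S_t$ is the sum of a closed convex set and a closed ball of radius $r$. Such a function is quasiconvex, and its level surfaces are of class $C^{1,1}$, with principal curvatures at most $1/r$.

Crouzeix (Ref. 1) proved that the Gâteaux and Fréchet derivatives of a quasiconvex function are the same notion. He also observed that, in contrast with the convex case, the derivative may exist near a point and be discontinuous there. In Ref. 2, he proved that a real-valued quasiconvex function is Fréchet-differentiable almost everywhere; see Refs. 3 and 4 for extensions. By a theorem of Whitney (Ref. 5), it therefore agrees with a $C^1$ function outside a set of small measure. Whitney's construction does not preserve quasiconvexity. Can the discontinuities of the derivative be removed without leaving the class?

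They can, and the level surfaces can be rounded at the same time. Sections 2 and 3 prepare the proof. In Section 4, we show that, for every quasiconvex $f:\mathbb R^n\to\mathbb R$, every bounded open set $U$, and all $r,\varepsilon>0$, there is an $r$-round $g\in C^1(\mathbb R^n)$ with
$$|\{x\in U\mid f(x)\ne g(x)\}|<|\{x\in U\mid \operatorname{dist}(x,U^c)\le r\}|+\varepsilon .$$
The bound does not depend on $f$. In Section 5, we deduce that, for almost every $x$ near which $f$ is not constant, the boundary of $S_{f(x)}$ is twice differentiable at $x$.

The closest results known to us concern one convex function or one convex body. For these, Azagra and Hajłasz (Ref. 6) obtained convex Lusin approximations of class $C^{1,1}$. Azagra, Cappello, and Hajłasz (Ref. 7) constructed them with parallel bodies and deduced Alexandrov's theorem, a plan which we follow. Strongly convex functions have $C^2$ approximations (Ref. 8). It is not enough to apply these results to each $S_t$: by a construction of Katok (Ref. 9), a set which is negligible on every level surface can have full measure in an open region.

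We write $|E|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $B(x,r)$ for a closed ball, and $\operatorname{conv}$, $\operatorname{ri}$ for the convex hull and the relative interior. A real-valued quasiconvex function is Lebesgue measurable and bounded above on bounded sets. If it is differentiable at $p$ and $\nabla f(p)\neq0$, we put $u_p=\nabla f(p)/|\nabla f(p)|$. Then
$$f(y)\le f(p)\ \Longrightarrow\ \langle u_p,y-p\rangle\le0, \tag{1}$$
and $u_p$ is the only unit vector $u$ such that $\langle u,\cdot-p\rangle\le0$ on $S^-_{f(p)}$.

Finally, we call a value $t$ *thin* if $S_t\subset\overline{S_t^-}$. In that case, every point where $f=t$ lies on $\partial S_t$.

## 2. Derivatives along the Flat Parts of Level Surfaces

In this section, $f:\mathbb R^n\to\mathbb R$ is quasiconvex. The gradient of a convex function cannot vary along a flat part of its graph. That of a quasiconvex function can vary along a flat part of a level surface, as $x_2/x_1$ shows on the half-plane $x_1>0$. We shall see that, after removal of a small set, $1/|\nabla f|$ is affine on such parts.

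**Lemma 2.1.** For each $t$, $f$ is constant near almost every point of $\{f=t\}$. For almost every $x\in\mathbb R^n$, either $f$ is constant near $x$ or $f(x)$ is thin.

**Proof.** The points of $\{f=t\}$ which are not interior to it belong to the null set $\partial S_t\cup\partial S_t^-$. The sets $S_t$ with empty interior are nested and null, so their union is null. If $S_t$ has nonempty interior and $t$ is not thin, then $\{f=t\}$ has nonempty interior. This happens for only countably many $t$. ∎

**Lemma 2.2.** Let $f$ be differentiable at $p$, with $\nabla f(p)\ne0$. Let $X$ be a set of points $q$ of differentiability such that $f(q)=f(p)$ and $\langle u_p,q-p\rangle=0$. If $p\in\operatorname{ri}\operatorname{conv}X$, there is an affine function $a$, positive on $X$, such that $\nabla f(q)=u_p/a(q)$ for all $q\in X$.

**Proof.** Write $t=f(p)$ and $u=u_p$. By (1) and the uniqueness statement following it, $\nabla f(q)=|\nabla f(q)|u$ on $X$. Put $a=1/|\nabla f|\in\,]0,\infty]$ on $X\cup\{p\}$.

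Let $p=\sum\lambda_iq_i$ be a convex combination of points of $X$, with all $\lambda_i>0$. If $0<b_i<a(q_i)$, then $f(q_i+\eta b_iu)\le t+\eta$ for small $\eta>0$. Hence,
$$f\Big(p+\eta\sum\lambda_ib_i\,u\Big)\le t+\eta,$$
and so $\sum\lambda_ib_i\le a(p)$. In particular, all $a(q_i)$ are finite. If instead $b_i>a(q_i)$, then $f(q_i-\eta b_iu)\le t-\eta$, and we obtain $\sum\lambda_ib_i\ge a(p)$. Thus,
$$a(p)=\sum\lambda_i a(q_i).$$

Since $p\in\operatorname{ri}\operatorname{conv}X$, any finite subset of $X$ occurs in such a combination. If $\sum c_iq_i=0$ and $\sum c_i=0$, we may add a small multiple of $(c_i)$ to $(\lambda_i)$, which gives $\sum c_ia(q_i)=0$. Therefore, $a$ has an affine extension. ∎

Caravenna and Daneri (Ref. 10) proved that, when Lebesgue measure is disintegrated along the faces of a finite convex function, almost every conditional measure is equivalent to the Hausdorff measure of the dimension of its face. We use the following consequence.

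**(CD)** Let $S\subset\mathbb R^n$ be closed and convex, with nonempty interior. Let $N\subset\partial S$ be a Borel set at each point of which the supporting hyperplane is unique. If $\mathcal H^k(N\cap\Pi)=0$ for each of these hyperplanes $\Pi$, where $k=\dim(S\cap\Pi)$, then $\mathcal H^{n-1}(N)=0$.

To reduce this to the case of a function, intersect the supporting half-spaces whose normals lie in a small spherical cap. This gives the epigraph of a finite convex function, with the same faces as $S$ for the normals interior to the cap.

**Proposition 2.1.** Let $E$ be bounded and measurable, and let $\varepsilon>0$. There are disjoint compact sets $A,Z,W$, whose union $K$ is contained in $E$ and satisfies $|E\setminus K|<\varepsilon$, with the following properties.

(a) $\nabla f$ exists and is continuous on $K$, and $f(q+h)=f(q)+\langle\nabla f(q),h\rangle+o(|h|)$, uniformly for $q\in K$.

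(b) $\nabla f\neq0$ on $A$, $\nabla f=0$ on $Z$, and the values of $f$ on $A\cup Z$ are thin. The set $f(W)$ is finite, and $f$ is constant near each point of $W$.

(c) For $p\in A$, the set
$$K_p=\{q\in K\mid f(q)=f(p),\ \langle u_p,q-p\rangle=0\}$$
is contained in $A$. There is a compact set $\mathcal A$ of pairs $(p,a)$, with $a$ affine, which projects onto $A$ and satisfies $\nabla f=u_p/a$ on $K_p$.

**Proof.** Properties (a) and (b) follow from differentiability almost everywhere, Lemma 2.1, and the theorems of Lusin and Egorov. The latter applies because, on a compact set where $f$ and $\nabla f$ are continuous, the functions
$$q\mapsto\sup_{0<|y-q|<1/j}\frac{|f(y)-f(q)-\langle\nabla f(q),y-q\rangle|}{|y-q|}$$
are lower semicontinuous.

The map $p\mapsto K_p$ has a compact graph, so it is Borel for the Hausdorff metric. Moreover, $p\in\operatorname{ri}\operatorname{conv}K_p$ exactly when $p+(p-K_p)/j\subset\operatorname{conv}K_p$ for some integer $j\ge1$. Hence,
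$$N=\{p\in A\mid p\notin\operatorname{ri}\operatorname{conv}K_p\}$$
is a Borel set.

Fix $t$. The points $p\in N\cap\{f=t\}$ which lie on one supporting hyperplane of $\overline{S_t}$ have the same $K_p$, and they belong to the relative boundary of $\operatorname{conv}K_p$. By (CD), $\mathcal H^{n-1}(N\cap\{f=t\})=0$. By Whitney's extension theorem, $f$ and $\nabla f$ agree on $A$ with a $C^1$ function and its gradient. This gradient does not vanish on $A$, so the coarea formula gives $|N|=0$.

Take a compact $A'\subset A\setminus N$, of nearly the same measure, on which $p\mapsto K_p$ is continuous. By Lemma 2.2, $K_p\subset A$ for $p\in A'$, and the projections of the compact sets
$$\mathcal A_j=\{(p,a)\mid p\in A',\ |\nabla a|\le j,\ a|\nabla f|=1\text{ on }K_p\}$$
increase to $A'$. Take $\mathcal A=\mathcal A_j$ with $j$ large, and replace $A$ by its projection. The sets $K_p$ can only shrink, so (c) holds. ∎

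The coarea formula gives no information on $Z$, and this set cannot be neglected.

**Example 2.1.** This is Katok's example (Ref. 9), with the curves bent. For $\xi\in[1/3,2/3]$, consider a random number in $[0,1]$ whose binary digits are independent and equal to $0$ with probability $\xi$. Let $y_t(\xi)$ be the probability that this number is at most $t$.

The function $y_t$ is a series whose $j$th term is zero or a product of $j$ factors equal to $\xi$ or $1-\xi$. Thus, $|y_t''|\le C$, uniformly in $t\in[0,1]$. Put $f=t$ on the concave curve $y=y_t(\xi)-C\xi^2$. Put $f=0$ below these curves and $f=1$ on the rest of the plane.

Then $f$ is quasiconvex. Inside the region swept by the curves, it is continuous and nowhere locally constant. By the law of large numbers, at almost every point $(\xi,y)$ of this region, the digit $0$ has frequency $\xi$ in $f(\xi,y)$. A subset of full measure therefore meets each curve at most once. The coarea argument above shows that $\nabla f=0$ almost everywhere.

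## 3. Insertion of a Quasiconvex Function of Class $C^1$

Averages and smoothed maxima of convex functions are convex. For quasiconvex functions, we apply such operations to the inequalities which define the sublevel sets.

Fix a closed ball $\Omega$. Let $\mathcal S$ be the class of functions $m:\Omega\to\mathbb R$ given by an equation
$$\Phi(m(x),x)=0,$$
where $\Phi\in C^1(\mathbb R\times\Omega)$, $\Phi(t,\cdot)$ is convex for each $t$, and $\partial_t\Phi\le-c$ for some constant $c>0$. Such a function is quasiconvex, because $\{m\le t\}=\{\Phi(t,\cdot)\le0\}$. It is of class $C^1$, with $\nabla m=\nabla_x\Phi/|\partial_t\Phi|$. Every convex $C^1$ function belongs to $\mathcal S$.

We call $\ell$ *elementary* if $\ell=\varphi\circ m$, where $m\in\mathcal S$ and $\varphi\in C^1(\mathbb R)$ is strictly increasing. The derivative of $\varphi$ may vanish. If $x=\sum\lambda_iq_i$ is a convex combination with positive weights, the convexity of $\Phi(m(x),\cdot)$ gives
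$$\ell(q_i)\le\ell(x)\ \text{ for all }i\quad\Longrightarrow\quad\ell(q_i)=\ell(x)\ \text{ for all }i. \tag{2}$$

**Lemma 3.1.** Let $h_0,\dots,h_N\in\mathcal S$, $M=\max h_i$, and $\delta>0$. There is $h\in\mathcal S$ such that $M\le h\le M+\delta$ and, for every $x$, the vector $\nabla h(x)$ lies within $\delta$ of
$$\operatorname{conv}\{\nabla h_i(x)\mid h_i(x)\ge M(x)-\delta\}.$$

**Proof.** Let $\Phi_i$ define $h_i$, with a common constant $c$. The function $k^{-1}\log\sum e^{k\Phi_i}$ defines some $h\in\mathcal S$, and
$$M\le h\le M+\log(N+1)/(ck).$$
The gradient of $h$ is a convex combination of the vectors $\nabla_x\Phi_i/|\partial_t\Phi_i|$, with weights proportional to $e^{k\Phi_i}|\partial_t\Phi_i|$. Everything is evaluated at $(h(x),x)$, where $\sum e^{k\Phi_i}=1$.

If $h_i(x)<M(x)-k^{-1/2}$, the $i$th weight is $O(e^{-c\sqrt k})$. Otherwise, the $i$th vector is $\nabla h_i(x)+o(1)$ as $k\to\infty$. Both estimates are uniform in $x$, so a large $k$ suffices. ∎

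Now let $K\subset\Omega$ be compact and nonempty, and let $b:K\to\mathbb R$ be continuous. If $\ell\le b$ on $K$, put
$$K_\ell=\{q\in K\mid\ell(q)=b(q)\}.$$

**Lemma 3.2.** Let $\ell$ be elementary, with $\ell\le b$ on $K$. Every $C^1$ neighborhood of $\ell$ contains some $h\in\mathcal S$ with $h<b$ on $K$. Given $x\in\Omega\setminus\operatorname{conv}K_\ell$, we can also require $h(x)>\ell(x)$.

**Proof.** Write $\ell=\varphi\circ m$, with $m$ defined by $\Phi$. Take $C>\max m$ and a small $\sigma>0$. The function $\psi(s)=\varphi(s)+\sigma(s-C)$ can be modified away from $m(\Omega)$ so that its derivative lies between two positive constants. Then $h=\psi\circ m$ is defined by $\Phi(\psi^{-1}(t),\cdot)$. It belongs to $\mathcal S$, is smaller than $\ell$, and tends to $\ell$ in $C^1$ as $\sigma\to0$.

For the second assertion, choose an affine $e$ with $e(x)>0$ and $e<0$ on $K_\ell$. Let $m_\eta$ be defined by $\Phi+\eta e$, $\eta>0$. Then $m_\eta-m$ has the sign of $e$, and $m_\eta\to m$ in $C^1$ as $\eta\to0$. Since $\ell<b$ on the compact set $K\cap\{e\ge0\}$, we have $\varphi\circ m_\eta\le b$ on $K$ for small $\eta$. Also, $\varphi(m_\eta(x))>\ell(x)$. Apply the first assertion to $\varphi\circ m_\eta$. ∎

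The hypothesis of the next proposition plays the part of the compatibility condition of Azagra and Mudarra for convex $C^1$ extensions (Ref. 11).

**Proposition 3.1.** Let $L$ be a nonempty compact subset of $C^1(\Omega)$, consisting of elementary functions which are at most $b$ on $K$. Suppose that each $\ell\in L$ is constant on $\operatorname{conv}K_\ell$ and that, for $\ell,\tilde\ell\in L$,
$$x\in\operatorname{conv}K_\ell,\quad\tilde\ell(x)\ge\ell(x)\quad\Longrightarrow\quad\nabla\tilde\ell(x)=\nabla\ell(x). \tag{3}$$
Put $H=\max_{\ell\in L}\ell$. Then there is a quasiconvex $G\in C^1(\Omega)$ with $G\ge H$ on $\Omega$ and $G\le b$ on $K$.

**Proof.** The set $P=\bigcup_{\ell\in L}\operatorname{conv}K_\ell$ is compact, by Carathéodory's theorem. At a point of $P$, all members of $L$ which attain $H$ have the same gradient, by (3). Moreover, a quasiconvex function which is smaller than $b$ on $K$ is smaller than $H$ on $P$.

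Call $g\in\mathcal S$ *$\varepsilon$-good* if $g<b$ on $K$, $g>H-\varepsilon$ on $\Omega$, and every $h\in L$ satisfies
$$h(x)\ge g(x)\ \Longrightarrow\ |\nabla h(x)-\nabla g(x)|<\varepsilon,\qquad x\in\Omega. \tag{4}$$
Given such a $g$ and $\varepsilon'>0$, we shall find an $\varepsilon'$-good $\tilde g$ with $|\nabla\tilde g-\nabla g|<\varepsilon$ on $\Omega$.

The functions $h$ satisfying (4) form an open subset of $C^1(\Omega)$. By compactness, there are a relatively open set $V\supset P$ and $\delta\in\,]0,\varepsilon'/3[$ such that:

(i) every $h$ within $\delta$ of $L$ in $C^1$ satisfies (4);

(ii) $g<H-3\delta$ on $V$;

(iii) if $x\in V$ and two members of $L$ are at least $H(x)-3\delta$ at $x$, their gradients at $x$ differ by less than $\varepsilon'/3$.

At each point of $\Omega$, apply Lemma 3.2 to a member of $L$ which attains $H$. By compactness, we get $h_1,\dots,h_N\in\mathcal S$, each within $\delta$ of $L$ and smaller than $b$ on $K$, such that
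$$\max_{i\ge1}h_i>H-\delta\ \text{ on }\Omega,\qquad\max_{i\ge1}h_i>H\ \text{ on }\Omega\setminus V.$$
Put $h_0=g$. Choose $\delta'\in\,]0,\delta[$ so small that, for all $i\ge0$, we have $h_i+\delta'<b$ on $K$ and
$$h_i(x)\ge g(x)-\delta'\ \Longrightarrow\ |\nabla h_i(x)-\nabla g(x)|<\varepsilon-\delta'.$$
This is possible by (i). Let $\tilde g$ be given by Lemma 3.1 with tolerance $\delta'$. Then $\tilde g<b$ on $K$, $\tilde g>H-\varepsilon'$, and $|\nabla\tilde g-\nabla g|<\varepsilon$.

Suppose that $\ell\in L$ and $\ell(x)\ge\tilde g(x)$. Then $x\in V$ and $\ell(x)>H(x)-\delta$. Every index occurring in the convex hull of Lemma 3.1 satisfies $h_i(x)>H(x)-2\delta$. By (ii), $i\neq0$. By (iii),
$$|\nabla h_i(x)-\nabla\ell(x)|<\delta+\varepsilon'/3.$$
Hence, $|\nabla\tilde g(x)-\nabla\ell(x)|<\varepsilon'$, and $\tilde g$ is $\varepsilon'$-good.

The same construction, with every mention of $g$ omitted, gives a first good function. We thus obtain $2^{-j}$-good functions $g_j$ with $|\nabla g_{j+1}-\nabla g_j|<2^{-j}$. Their values at a point of $K$ are bounded, so a subsequence converges in $C^1(\Omega)$. Its limit is the required $G$. ∎

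## 4. Lusin Approximation

We first apply Proposition 3.1 to the compact set of Section 2. This requires a lemma in one variable.

**Lemma 4.1.** Let $c\in\{0,1\}$, and let $\Gamma\subset\mathbb R^2$ be compact. Assume that:

(i) if $(s,\eta)\in\Gamma$ and $s\ge0\ge\eta$, then $s=\eta=0$;

(ii) $\eta\ge cs-o(|s|)$ as $(s,\eta)\to(0,0)$ in $\Gamma$, with $s\ne0$.

Then there is a strictly increasing $\varphi\in C^1(\mathbb R)$ such that $\varphi(0)=0$, $\varphi'(0)=c$, and $\varphi(s)<\eta$ on $\Gamma\setminus\{(0,0)\}$.

**Proof.** Let $\omega(\rho)$ be the supremum of $0$ and the numbers $(cs-\eta)/|s|$, for $(s,\eta)\in\Gamma$ with $0<|s|\le\rho$. By the hypotheses and compactness, $\omega$ is bounded and tends to $0$ with $\rho$. Choose a continuous nondecreasing $\theta$ with $\theta(0)=0$ and $\theta(\rho)>2\omega(2\rho)$ for $\rho>0$. The function
$$\psi(s)=cs-\int_0^{|s|}\theta(\rho)\,d\rho$$
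has all the required properties, except perhaps monotonicity for $s>0$. Take $\varphi=\psi$ for $s\le0$.

For $s>0$, let $\mu(s)$ be the minimum of $1$ and the numbers $\eta$ such that $(s',\eta)\in\Gamma$ for some $s'\ge s$. This function is positive and nondecreasing. If $c=0$, take
$$\varphi(s)=\int_0^se^{-\sigma}\int_0^\sigma\mu(\rho)\,d\rho\,d\sigma<\mu(s).$$
If $c=1$, choose $0<s_1<s_0$ with $\theta(s_0)<1$ and $\psi(s_1)<\mu(s_0)$. Keep $\varphi=\psi$ up to $s_1$. Continue it as a strictly increasing $C^1$ function which is at most $\psi$ on $[s_1,s_0]$ and remains below $\mu(s_0)$. ∎

**Proposition 4.1.** Let $f$ and $K$ be as in Proposition 2.1. There is a quasiconvex $G\in C^1(\mathbb R^n)$, equal to $f$ on $K$, with the following property. If a closed half-space contains $z\in K$, and $f\ge f(z)$ on its interior, then $G\ge f(z)$ on that half-space.

**Proof.** We may assume that $\varnothing\ne K\subset B(0,R)$. Take $\Omega=B(0,2R)$. Let $t_1,\dots,t_N$ be the values of $f$ on $W$. They are not thin, so they are isolated in $f(K)$. Choose $\gamma\in\,]0,1[$ such that each $t_i$ is more than $4\gamma$ away from the rest of $f(K)$. Put
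$$b=f\ \text{ on }A\cup Z,\qquad b=f+\gamma\ \text{ on }W.$$
We build $L$ from three compact families.

(A) *Points of $A$.* Choose $a_0>0$ with $1/|\nabla f|\ge2a_0$ on $A$, and put
$$\beta(s)=\max(a_0-s,0)^2/a_0 .$$
This function is convex and $C^1$, and $s+\beta(s)\ge3a_0/4$.

Let $(p,a)\in\mathcal A$ and $q\in K$, with $f(q)\le f(p)$. By (1), $\langle u_p,q-p\rangle\le0$. Since $f$ is continuous at $q$, equality forces $f(q)=f(p)$. In that case, $q\in K_p$ and $a(q)\ge2a_0$. By compactness, there is therefore $\Lambda>0$ such that
$$\langle u_p,q-p\rangle+\Lambda\beta(a(q))<0 \tag{5}$$
for all these triples with $a(q)\le a_0$.

Choose $\tau\in C^1(\mathbb R)$ with $0\le\tau'\le1$, $\tau\le\Lambda$, and $\tau(s)=s$ for $s\le\Lambda/2$. The function
$$\Phi(s,x)=\langle u_p,x-p\rangle-\tau(s)a(x)+(\Lambda-\tau(s))\beta(a(x))+\tau(s)-s$$
is convex in $x$, and $\partial_s\Phi\le-\min(1,3a_0/4)$. It defines $m=m_{p,a}\in\mathcal S$, which depends continuously on $(p,a)$ in $C^1(\Omega)$. Moreover,
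$$m(x)=\frac{\langle u_p,x-p\rangle}{a(x)}\qquad\text{if }a(x)\ge a_0\text{ and }m(x)\le\Lambda/2. \tag{6}$$

We apply Lemma 4.1, with $c=1$, to
$$\Gamma=\{(m_{p,a}(q),\,f(q)-f(p))\mid(p,a)\in\mathcal A,\ q\in K\}.$$
If $m(q)\ge0$ and $f(q)\le f(p)$, then $\Phi(0,q)\ge0$. By (1) and (5), $q\in K_p$, and so $m(q)=0$. This proves (i).

For (ii), let $(s_j,\eta_j)\to(0,0)$, with $s_j\neq0$, come from triples $(p_j,a_j,q_j)$. We may assume that these converge to $(p,a,q)$; then $q\in K_p$. By (6), for large $j$, the point
$$y_j=q_j+(s_j^2-s_ja_j(q_j))u_{p_j}$$
satisfies $\langle u_{p_j},y_j-p_j\rangle>0$. Use (1), uniform differentiability, and $a(q)\nabla f(q)=u_p$. They give
$$f(p_j)<f(y_j)=f(q_j)-s_j+o(|s_j|),$$
which proves (ii).

With the resulting function $\varphi_1$, include in $L$ all the functions $\ell=f(p)+\varphi_1\circ m_{p,a}$. They are at most $b$ on $K$, and
$$K_\ell=K_p\subset A,\qquad\ell=f(p)\ \text{ and }\ \nabla\ell=u_p/a\ \text{ on }\operatorname{conv}K_\ell. \tag{7}$$

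(B) *Points of $Z$.* Consider the pairs $(z,u)$, with $z\in Z$ and $|u|=1$, such that $m_{z,u}=\langle u,\cdot-z\rangle$ is nonpositive on $S^-_{f(z)}$. They form a compact set, which projects onto $Z$ by separation. We apply Lemma 4.1, with $c=0$, to the set of all points $(m_{z,u}(q),f(q)-f(z))$, $q\in K$.

Suppose that $m_{z,u}(q)\ge0$ and $f(q)\le f(z)$. Since $f(z)$ is thin, $m_{z,u}(q)=0$. Since $f$ is continuous at $q$, it follows that $f(q)=f(z)$. This proves (i). Such a point $q$ is not in $W$. Nor is it in $A$, for then $u=u_q$ and $z\in K_q\subset A$. Thus, $q\in Z$.

Let $(s_j,\eta_j)\to(0,0)$ come from triples $(z_j,u_j,q_j)$. By the preceding paragraph and compactness, $q_j\in Z$ for large $j$. If $s_j\ne0$, then $m_{z_j,u_j}$ is positive at $q_j+2|s_j|u_j$. Hence,
$$f(z_j)\le f(q_j+2|s_j|u_j)=f(q_j)+o(|s_j|),$$
which proves (ii).

With the resulting $\varphi_0$, include in $L$ all the functions $\ell=f(z)+\varphi_0\circ m_{z,u}$. They are at most $b$ on $K$, and
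$$z\in K_\ell\subset Z,\qquad\ell=f(z)\ \text{ and }\ \nabla\ell=0\ \text{ on }\operatorname{conv}K_\ell. \tag{8}$$

(C) *Points of $W$, and the boundary of $\Omega$.* There is $\delta>0$ such that $B(q,\delta)\subset S^-_{t_i}$ whenever $q\in K$ and $f(q)<t_i$. Choose a strictly increasing $\psi\in C^1(\mathbb R)$ with
$$\psi(0)=0,\qquad\psi<\gamma,\qquad\psi(-\delta)<\min_Kf-\max_Kf.$$
Include in $L$ all the functions $t_i+\psi(\langle u,\cdot\rangle-d)$ such that $|u|=1$, $|d|\le2R$, and $\langle u,\cdot\rangle\le d$ on $S^-_{t_i}$. They are smaller than $b$ on $K$. Include also one convex quadratic function which is smaller than $b$ on $K$ and larger than $\max b+1$ on $\partial\Omega$. For all these functions, $K_\ell=\varnothing$.

We now verify (3). Let $x=\sum\lambda_iq_i$, with $q_i\in K_\ell$ and $\lambda_i>0$, and suppose that $\tilde\ell(x)\ge\ell(x)$. Then
$$\tilde\ell(q_i)\le b(q_i)=\ell(x)\le\tilde\ell(x).$$
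By (2), every $q_i$ belongs to $K_{\tilde\ell}$. Hence, $\ell$ and $\tilde\ell$ both come from (A) or both come from (B). In case (B), both gradients vanish at $x$, by (8). In case (A), by (7), both are equal to
$$u_{q_1}\Big/\sum\frac{\lambda_i}{|\nabla f(q_i)|}.$$

Let $G_0$ be given by Proposition 3.1. It equals $f$ on $A\cup Z$. Separating a point of $W\cap\{f=t_i\}$ from $S_{t_i}^-$, we see that $t_i\le G_0\le t_i+\gamma$ there.

Choose a nondecreasing $\chi\in C^1(\mathbb R)$ which fixes every point of $f(K)$, equals $t_i$ on $[t_i,t_i+\gamma]$, and is constant on $[\max b+1,\infty[$. Then $G=\chi\circ G_0$ equals $f$ on $K$ and takes its maximal value near $\partial\Omega$. Extended by this value, it is quasiconvex and $C^1$ on $\mathbb R^n$.

Finally, consider a half-space as in the statement. If $z\in A\cup Z$, its boundary contains $z$, because $f(z)$ is thin. A member of (A) or (B) is then at least $f(z)$ on its intersection with $\Omega$. If $z\in W$, a member of (C) has this property. Since $G_0$ majorizes $L$, the last assertion follows. ∎

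We turn to curvature. McMullen (Ref. 12) showed that almost every boundary point of a convex body lies on a ball contained in the body. We need an estimate for all levels at once, with respect to volume. We obtain it by the contact-set argument of Alexandrov, Bakelman, and Pucci. The relevant Jacobian does not involve the length of the gradient.

**Lemma 4.2.** Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, let $r>0$, and put $F(z)=\max_{B(z,r)}f$. For every compact $K$, the compact set
$$T=\{x\mid |x-z|\le r\text{ and }f(x)=F(z)\text{ for some }z\in K\}$$
satisfies $|T|\ge|K|$.

**Proof.** Let $D$ be a closed ball containing $K+B(0,r)$, and fix $\varepsilon>0$. We first construct a smooth strictly convex $c$ such that
$$x,y\in D,\quad f(y)\ge f(x)+2\varepsilon\quad\Longrightarrow\quad c(y)>c(x). \tag{9}$$
Put $t_i=\min_Df+i\varepsilon$ for $0\le i\le N$, where $t_N\ge\max_Df$. Choose $\delta>0$ such that the values of $f$ differ by less than $\varepsilon$ at points of $D$ less than $\delta$ apart. Let
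$$c_0=\sum_{i=0}^N\lambda^i\operatorname{dist}(\cdot,S_{t_i}\cap D),\qquad\lambda=1+2\operatorname{diam}(D)/\delta.$$
For $x,y$ as in (9), take the least $i$ with $f(x)\le t_i$. Then $c_0(y)\ge\lambda^i\delta$ and $c_0(x)\le\lambda^i\delta/2$. Any smooth strictly convex function within $\delta/5$ of $c_0$ on $D$ satisfies (9).

Let $T_\varepsilon$ be the compact set of points which maximize $c$ on some ball $B(z,r)$, $z\in K$. At such a point $x$, we have $\nabla c(x)\ne0$ and
$$z=x-r\nu(x),\qquad\nu=\nabla c/|\nabla c|.$$
The eigenvalues of $D\nu(x)$ are $0$ and the principal curvatures $\kappa_i$ of the level surface of $c$. The sublevel set is convex and contains $B(z,r)$, so $0\le\kappa_i\le1/r$. The area formula gives
$$|K|\le\int_{T_\varepsilon}\prod_{i=1}^{n-1}(1-r\kappa_i)\,dx\le|T_\varepsilon|.$$
By (9), $T_\varepsilon$ is contained in
$$\{x\mid|x-z|\le r\text{ and }f(x)\ge F(z)-2\varepsilon\text{ for some }z\in K\}.$$
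These compact sets decrease to $T$ as $\varepsilon\downarrow0$. ∎

**Theorem 4.1.** Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex, let $U$ be bounded and open, and let $r,\varepsilon>0$. Put $U_r=\{x\in U\mid\operatorname{dist}(x,U^c)\le r\}$. There is an $r$-round function $g\in C^1(\mathbb R^n)$ such that
$$|\{x\in U\mid f(x)\ne g(x)\}|<|U_r|+\varepsilon.$$
In particular, for every $E$ of finite measure and every $\varepsilon>0$, there are $r>0$, independent of $f$, and an $r$-round $g\in C^1(\mathbb R^n)$ such that $|E\cap\{f\neq g\}|<\varepsilon$.

**Proof.** Replacing $f$ by $\min(f,\sup_Uf)$, we may assume that it is bounded above. The functions
$$f_k(x)=\sup_v\,[f(x+v)-k|v|]$$
are quasiconvex and $k$-Lipschitz. At each point where $f$ is differentiable, $f_k=f$ for all large $k$. At the cost of a set of measure less than $\varepsilon/2$, we may therefore assume that $f$ is continuous.

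The function $F(z)=\max_{B(z,r)}f$ is quasiconvex. Apply Propositions 2.1 and 4.1 to $F$. We obtain a compact $K\subset U\setminus U_r$ with $|K|>|U\setminus U_r|-\varepsilon/2$, and a corresponding function $G$. Put
$$g(x)=\min_{B(x,r)}G.$$
Then $\{g\le t\}=\{G\le t\}+B(0,r)$, so $g$ is $r$-round.

All minimizers of $G$ on $B(x,r)$ have the same gradient. Indeed, the open segment between two distinct minimizers consists of minimizers interior to the ball. Thus, $\nabla G$ vanishes on it, and at its endpoints. By the usual formula for the directional derivatives of a minimum, this common gradient is the derivative of $g$ at $x$. It is continuous in $x$, because limits of minimizers are minimizers. Hence, $g\in C^1(\mathbb R^n)$.

Let $T\subset U$ be the set of Lemma 4.2, and let $x\in T$ correspond to $z\in K$. Then
$$g(x)\le G(z)=F(z)=f(x).$$
On the other hand, $F\ge f(x)=F(z)$ on $B(x,r)$. Separate this ball from the convex set $\{F<F(z)\}$. The half-space property in Proposition 4.1 gives $G\ge F(z)$ on $B(x,r)$, and so $g(x)=f(x)$. Finally,
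$$|U\setminus T|\le|U|-|K|<|U_r|+\varepsilon/2.$$
For the last assertion, take for $U$ a large ball, and then take $r$ small. ∎

**Example 4.1.** Three features of the theorem cannot be improved in general.

(a) *Finite measure.* Let $f=1$ for $x_1>0$ and $f=0$ otherwise. Suppose that a quasiconvex $g$ differs from $f$ only on a set of finite measure. The convex sets $\{g\le0\}$ and $\{g<1\}$ then differ from $\{x_1<0\}$ by finite measure, so both have this half-space as interior. Hence, $g$ is discontinuous.

(b) *The class $C^1$.* Let $d_k(s)$ be the $k$th binary digit of the fractional part of $s$. Put
$$w=\sum_{j\ge1}2^{-j}d_{j^2},\qquad f(x)=\int_0^{x_1}w(s)\,ds.$$
This function is quasiconvex and Lipschitz. For large $j$, any subset of $\mathbb R$ of positive measure contains two numbers which differ only in the digit of rank $j^2$. Thus, $w$ is Hölder continuous on no such set. It follows that $f$ agrees with no $C^{1,\alpha}$ function, $\alpha>0$, on a set of positive measure.

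(c) *The order $r$ of the bound.* Let $f=\max(x_1,x_2)$, $U=\,]-1,1[^n$, and $r\le1$. Let $g\in C^1$ be $r$-round. Up to a null set, $\{f=g\}$ is the set $X$ where both the values and the gradients agree. For $0<t<1$, the set $U\cap\{f=t\}$ has two faces. If $X$ meets both, then $\{g\le t\}\subset S_t$ by (1), and $X$ misses the points of these faces at distance less than $r$ from their common edge. Otherwise, $X$ misses a whole face. Integration in $t$ gives $|U\cap\{f\ne g\}|\ge2^{n-2}r$.

## 5. Differentiability of Order Two of the Level Surfaces

By Alexandrov's theorem, each level surface is twice differentiable $\mathcal H^{n-1}$-almost everywhere. Example 2.1 shows that this alone says nothing about almost every point of $\mathbb R^n$. Theorem 4.1 reduces the question to ordered families of $C^{1,1}$ graphs.

The lemma which treats such families is a close relative of the Rademacher theorems for intrinsic Lipschitz graphs in Heisenberg groups (Refs. 13 and 14). We give a direct proof with the strip argument of Dafermos (Ref. 15); see also Ref. 16 for this approach in the plane. Points are written $(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$.

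**Lemma 5.1.** Let $D\subset\mathbb R^{n-1}$ be an open ball. Let $\mathcal F$ be a totally ordered family of $C^1$ functions on $D$, whose gradients are bounded by $C_0$ and are $C_0$-Lipschitz. Let $T\subset D\times\mathbb R$ be measurable. For almost every $z=(\xi_0,y_0)\in T$, every $\gamma\in\mathcal F$ with $\gamma(\xi_0)=y_0$ has a second-order Taylor expansion at $\xi_0$, and the sets
$$Q(z,\rho)=\{(\xi,y)\mid|\xi-\xi_0|<\rho,\ |y-y_0-\langle\nabla\gamma(\xi_0),\xi-\xi_0\rangle|<\rho^2\}$$
satisfy $|Q(z,\rho)\setminus T|=o(\rho^{n+1})$ as $\rho\to0$.

**Proof.** Enlarge $\mathcal F$ to a maximal totally ordered family with the same bounds. Its graphs cover $D\times\mathbb R$. Indeed, given a point, take the supremum of the members passing on or below it and the infimum of those passing above it. A convex combination of these two functions passes through the point and is comparable with every member. If one of the two classes is empty, use a vertical translate instead.

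It suffices to work over a smaller concentric ball and in a bounded range of $y$. Below, $C$ denotes constants depending on these choices and on $C_0$.

If $d\ge0$ is the difference of two members, then
$$0\le d(\xi-s\nabla d(\xi))\le d(\xi)-(s-C_0s^2)|\nabla d(\xi)|^2$$
for a fixed small $s>0$. Thus, $|\nabla d|^2\le Cd$. The formula $v(\xi,\gamma(\xi))=\nabla\gamma(\xi)$ therefore defines a continuous field $v$, with
$$|v(\xi,y)-v(\xi,y')|\le C|y-y'|^{1/2}. \tag{10}$$

It follows that $|v-v(z)|\le C\rho$ on $Q(z,\rho)$. Hence, if $Q(z',\rho)$ meets $Q(z,\rho)$, it is contained in $Q(z,C\rho)$. The measure of $Q(z,\rho)$ is a constant times $\rho^{n+1}$. These two properties give the Vitali covering lemma and the Lebesgue differentiation theorem for the sets $Q(z,\rho)$ (Ref. 17, Chapter I). This proves the assertion about $T$.

Fix a unit vector $e\in\mathbb R^{n-1}$, and put $p=\langle v,e\rangle$. We claim that the distribution
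$$\kappa=\partial_ep+\partial_y(p^2/2) \tag{11}$$
is a bounded function. Take members $\gamma_0\le\dots\le\gamma_N$ through the points of an $\varepsilon$-net of a sufficiently tall cylinder. Add $i\varepsilon/N$ to $\gamma_i$, and fill the gaps by convex combinations of consecutive functions. The resulting graphs have a Lipschitz slope field $v_\varepsilon$, and $|v_\varepsilon-v|\le C\sqrt\varepsilon$ by (10). For $p_\varepsilon=\langle v_\varepsilon,e\rangle$, the function $\partial_ep_\varepsilon+p_\varepsilon\partial_yp_\varepsilon$ is almost everywhere a convex combination of two consecutive $\partial_e^2\gamma_i$. It is thus bounded by $C_0$. Letting $\varepsilon\to0$ proves the claim.

Let $\gamma\in\mathcal F$, and put $w(\xi,s)=p(\xi,\gamma(\xi)+s)-\partial_e\gamma(\xi)$. By (10), $|w|\le C|s|^{1/2}$. Test (11) against $\phi(\xi)\chi(y-\gamma(\xi))$, where $\phi\ge0$ and $\chi$ are smooth with compact support and $\int\chi=1$. We get
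$$\iint\kappa(\xi,\gamma(\xi)+s)\,\phi\chi=\int\phi\,\partial_e^2\gamma-\iint w\chi\,\partial_e\phi-\frac12\iint w^2\phi\chi'.$$
Let $\chi$ approach the uniform density on $[0,h]$. Since $w(\xi,0)=0$, the last term, with its sign, has a nonnegative limit. For the uniform density on $[-h,0]$, its limit is nonpositive. Therefore,
$$I_--C\sqrt h\,\|\nabla\phi\|_{L^1}\le\int\phi\,\partial_e^2\gamma\le I_++C\sqrt h\,\|\nabla\phi\|_{L^1}, \tag{12}$$
where
$$I_\pm=\frac1h\int_0^h\!\!\int\kappa(\xi,\gamma(\xi)\pm s)\,\phi(\xi)\,d\xi\,ds.$$

Suppose that $z=(\xi_0,\gamma(\xi_0))$ is a Lebesgue point of $\kappa$ for the sets $Q(z,\rho)$. Put
$$\gamma_\rho(\xi)=\rho^{-2}\big[\gamma(\xi_0+\rho\xi)-\gamma(\xi_0)-\rho\langle\nabla\gamma(\xi_0),\xi\rangle\big].$$
In (12), take $\phi(\xi)=\rho^{1-n}\phi_0((\xi-\xi_0)/\rho)$ and $h=\varepsilon\rho^2$, with a fixed test function $\phi_0\ge0$ and a fixed $\varepsilon\in\,]0,1[$. The regions of integration lie in $Q(z,C'\rho)$ for a constant $C'$. Hence, $I_\pm\to\kappa(z)\int\phi_0$ as $\rho\to0$. The error terms equal $C\sqrt\varepsilon\,\|\nabla\phi_0\|_{L^1}$. Since $\varepsilon$ is arbitrary, $\partial_e^2\gamma_\rho$ tends to the constant $\kappa(z)$ in the sense of distributions.

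Use finitely many vectors $e$ which determine quadratic forms. For $z$ outside a null set, $D^2\gamma_\rho$ then tends to a constant matrix. The functions $\gamma_\rho$ vanish at $0$ together with their gradients, which are $C_0$-Lipschitz. By Ascoli's theorem, they converge locally uniformly to the corresponding quadratic form. This is the required expansion. ∎

**Theorem 5.1.** Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex. For almost every $z\in\mathbb R^n$, one of the following holds.

(a) $f$ is constant near $z$.

(b) $S_{f(z)}$ has nonempty interior and contains $z$ in its boundary. In suitable orthonormal coordinates, with $z=(\xi_0,y_0)$, this boundary is near $z$ the graph of a concave function having a second-order Taylor expansion at $\xi_0$.

**Proof.** By Theorem 4.1, countably many sets $T=\{f=g\}$, with $g$ an $r$-round function for some $r$, cover almost all of $\mathbb R^n$. Fix one of them. Let $T_0$ consist of the points $z\in T$ for which $g(z)$ is a thin value of $g$.

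By Lemma 2.1, $g$ is constant near almost every point of $T\setminus T_0$. Only countably many values occur in this way. The first assertion of the same lemma, applied to $f$, shows that (a) holds almost everywhere on $T\setminus T_0$.

Each $z\in T_0$ lies on the boundary of $\{g\le g(z)\}$, with a unique outer unit normal. Divide $T_0$ into countably many pieces of diameter at most $r/10$, on each of which this normal is within $1/10$ of a fixed unit vector. Fix a piece, and take that vector as the last coordinate direction. Let $D$ be the open ball of radius $r/2$ about the projection of one point of the piece.

For $z$ in the piece, the upper boundary of $\{g\le g(z)\}$ is the graph of a concave function $\gamma_z$. Over the concentric ball of radius $3r/4$, this graph lies between the inner tangent ball of radius $r$ and the supporting hyperplane at $z$. The functions $\gamma_z$ are therefore uniformly Lipschitz on $D$. Their graphs have an inner tangent ball of radius $r$ at every point, so their gradients are uniformly Lipschitz on $D$ as well. They are totally ordered, because the sublevel sets are nested.

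Apply Lemma 5.1 to this family and to $T\cap(D\times\mathbb R)$. Let $z=(\xi_0,y_0)$ be a point of the piece at which its conclusions hold, and put $t=f(z)=g(z)$. Consider the affine maps
$$(\xi,y)\mapsto\Big(\frac{\xi-\xi_0}{\rho},\ \frac{y-y_0-\langle\nabla\gamma_z(\xi_0),\xi-\xi_0\rangle}{\rho^2}\Big).$$
As $\rho\to0$, the images of $\{g\le t\}$ converge locally in measure to $\Pi=\{y\le q(\xi)\}$, where $q$ is a concave quadratic form. The images of $T$ converge locally in measure to $\mathbb R^n$. Since $f=g$ on $T$, the images $C_\rho$ of $S_t$ also converge locally in measure to $\Pi$.

The sets $C_\rho$ are convex. Any interior point of $\Pi$ can be surrounded by $n+1$ small balls in $\Pi$, each of which eventually meets $C_\rho$. Thus, every compact subset of $\operatorname{int}\Pi$ is eventually contained in $C_\rho$. Every compact set disjoint from $\Pi$ is eventually disjoint from $C_\rho$. Otherwise, joining one of its points to a fixed ball inside $\Pi$ would give $C_\rho\setminus\Pi$ a volume bounded away from zero in a fixed bounded set.

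Hence, for each $\varepsilon>0$ and all small $\rho$,
$$(\xi,q(\xi)-\varepsilon)\in C_\rho,\qquad(\xi,q(\xi)+\varepsilon)\notin C_\rho,\qquad|\xi|\le1.$$
It follows that $S_t$ has interior points directly below $z$, and that its boundary near $z$ is a concave graph
$$y=y_0+\langle\nabla\gamma_z(\xi_0),\xi-\xi_0\rangle+q(\xi-\xi_0)+o(|\xi-\xi_0|^2).$$
This is (b). ∎
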